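# DIRECTIONALLY LIPSCHITZIAN MAPPINGS ON PRODUCTS OF BARRELLED METRIZABLE SPACES

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** The subdifferential calculus of Rockafellar ([13], [14]) depends on recognizing when a function $f$ is directionally Lipschitzian at a point $x$ with respect to a vector $y$. Borwein and Strojwas ([3], Theorem 2.1) found a test which involves one direction at a time: $y$ should lie in the core of the domain of the Clarke derivative $f^\circ(x;\cdot)$. Their theorem has three hypotheses. The locally convex space is Baire, it is metrizable, and $f$ is strictly lower semicontinuous at $x$.

We weaken all three at once and examine how far this can be done.

(i) The test is valid in every product, of any cardinality, of barrelled metrizable spaces. Such a product need be neither Baire nor metrizable. Among products of metrizable locally convex spaces, the test is valid exactly in the barrelled ones (Theorems 2.2 and 2.3).

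(ii) In these spaces, for $f$ finite and lower semicontinuous at the single point $x$, strict lower semicontinuity can be replaced by a necessary condition: the boundary of the epigraph has empty interior near $(x,f(x))$. If the product is a Baire space, the Baire property of $f$ near $x$ is enough. This enlarges the scope of the test even in Banach spaces. For sets we obtain a characterization of the epi-Lipschitzian property which assumes nothing about the set (Theorem 2.1).

(iii) Metrizability cannot simply be deleted from the theorem of [3]. We construct a Baire locally convex space and a bounded lower semicontinuous function on it with $f^\circ(0;\cdot)\equiv0$ and upper subderivative $f^\uparrow(0;\cdot)\equiv-\infty$ (Example 2). This also answers the two questions which close Section 3 of [3].

The proof in [3] applies the category theorem to closed sets indexed by a countable neighbourhood base. Our main step (Lemma 2.3) shows that in a product of metrizable spaces countably many neighbourhoods always suffice, although they need not form a base.

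Related later work includes the compactly epi-Lipschitzian sets of [4], the connection with cone-monotone functions in [2], and the characterizations of Lipschitz-like behaviour in Banach spaces by lower Dini derivatives in [7]. The closest result known to us remains that of [3]. Its authors returned to the hypertangent cone in [5], which we have not been able to consult. We therefore make no claim of priority for the special case of a closed set in a single barrelled metrizable space, which is a short step from [3] and [1].

Section 1 collects definitions and quoted results. Section 2 contains the theorems, and Section 3 the limiting examples.

**1. Generalized derivatives and hypertangent cones.** All spaces are real Hausdorff locally convex spaces, and $E^*$ is the continuous dual of $E$. The *core* $\operatorname{cor}D$ of a set $D$ consists of those $y$ such that, for each $v$, $y+tv\in D$ for all sufficiently small $t\ge0$. We write $\operatorname{bd}D$ for the boundary of $D$, and
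$$D^0:=\{z\in E^*\mid |\langle v,z\rangle|\le1\text{ for all }v\in D\}.$$

Let $f:E\to[-\infty,+\infty]$ be finite and lower semicontinuous at the point $x$. The notation $x'\to_f x$ means that $x'\to x$ and $f(x')\to f(x)$. With $\Delta(x',t,y'):=t^{-1}[f(x'+ty')-f(x')]$, put
$$f^\circ(x;y):=\limsup_{x'\to_f x,\ t\downarrow0}\Delta(x',t,y),\qquad f^*(x;y):=\limsup_{x'\to_f x,\ y'\to y,\ t\downarrow0}\Delta(x',t,y'),$$
$$f^\uparrow(x;y):=\sup_{Y}\ \inf_{X,\ \delta>0,\ \lambda>0}\ \sup_{\substack{x'\in X,\ 0<t<\lambda\\ f(x')\le f(x)+\delta}}\ \inf_{y'\in Y}\Delta(x',t,y'),$$
where $X$ and $Y$ range over the neighbourhoods of $x$ and $y$. The domain (dom) of a function is the set where it is less than $+\infty$. One calls $f$ *directionally Lipschitzian at $x$ with respect to $y$* if $f^*(x;y)<+\infty$, and *directionally Lipschitzian at $x$* if this holds for some $y$.

Let $x\in C\subset E$. The *hypertangent cone* $H_C(x)$ consists of those $y$ for which there are a neighbourhood $X$ of $x$ and $\lambda>0$ with
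$$(C\cap X)+ty\subset C\qquad(0<t<\lambda).$$
If this inclusion can be achieved with a neighbourhood $Y$ of $y$ in place of $y$, then $C$ is *epi-Lipschitzian at $x$ with respect to $y$*.

The following results of Rockafellar are recorded in [3] as Propositions 1.3, 1.8, 1.9 and Theorems 1.1, 1.2.

PROPOSITION 1.1. *Let $f$ and $g$ be finite and lower semicontinuous at $x$.*

(a) $f^\circ(x;y)=\inf\{\beta\mid (y,\beta)\in H_{\operatorname{epi}f}(x,f(x))\}$, *and $f^\circ(x;\cdot)$ is sublinear.*

(b) *$f^*(x;y)<+\infty$ if and only if $\operatorname{epi}f$ is epi-Lipschitzian at $(x,f(x))$ with respect to $(y,\beta)$ for some real $\beta$.*

(c) *If $\operatorname{dom}f^*(x;\cdot)$ is nonempty, it equals $\operatorname{int}\operatorname{dom}f^\circ(x;\cdot)$. On this set $f^\circ(x;\cdot)$ is continuous and agrees with $f^\uparrow(x;\cdot)$.*

(d) *$f$ is Lipschitzian around $x$ if and only if $f^*(x;0)<+\infty$.*

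(e) *If $\operatorname{dom}f^\uparrow(x;\cdot)$ meets $\operatorname{dom}g^*(x;\cdot)$, then*
$$(1.1)\qquad (f+g)^\uparrow(x;\cdot)\le f^\uparrow(x;\cdot)+g^\uparrow(x;\cdot),\qquad \partial^\uparrow(f+g)(x)\subset\partial^\uparrow f(x)+\partial^\uparrow g(x),$$
*where $\partial^\uparrow f(x):=\{z\in E^*\mid\langle\cdot,z\rangle\le f^\uparrow(x;\cdot)\}$.*

In [3], $f$ is called *strictly lower semicontinuous at $x$* when its epigraph is relatively closed in a neighbourhood of $(x,f(x))$. We use a weaker notion. A set $C$ has *thin boundary at $x$* if $X\cap\operatorname{bd}C$ has empty interior for some open neighbourhood $X$ of $x$. The function $f$ is *thin at $x$* if $\operatorname{epi}f$ has thin boundary at $(x,f(x))$.

PROPOSITION 1.2. *If $f$ is strictly lower semicontinuous at $x$, or if its points of continuity are dense in a neighbourhood of $x$, then $f$ is thin at $x$.*

*Proof.* The boundary of a closed set has empty interior, which settles the first case. If $f$ is continuous at $w$, then $\{w\}\times\mathbf R$ contains at most one boundary point of $\operatorname{epi}f$. This settles the second.

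A set has the *Baire property* if it differs from an open set by a meagre set. A function $f$ has the Baire property on an open set $X$ if all the sets $\{w\in X\mid f(w)\le q\}$ have it. Borel functions are examples.

Following Saxon [15], $E$ is *Baire-like* if every increasing sequence of closed absolutely convex sets covering $E$ contains a neighbourhood of zero. Baire spaces are Baire-like, and Baire-like spaces are barrelled. A product is barrelled if and only if each factor is ([11]).

**2. The case of a product of metrizable spaces.** Until Theorem 2.1 we fix an arbitrary set $C\subset E$ with $0\in C$, and a vector $y$. For an open convex neighbourhood $U$ of zero let
$$K(U):=\{v\mid w\in C\cap U,\ t>0\text{ and }w+tv\in U\text{ imply }w+tv\in C\},$$
$$A(U):=\{a\mid y+a\in K(U)\text{ and }y-a\in K(U)\}.$$
Both sets increase as $U$ decreases.

LEMMA 2.1. *In any locally convex space, $K(U)$ is a convex cone, and $H_C(0)$ is the union of the cones $K(U)$ as $U$ runs through any base of open convex neighbourhoods of zero.*

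*Proof.* Clearly $K(U)$ is closed under multiplication by nonnegative scalars. Let $v_1,v_2\in K(U)$, $w\in C\cap U$, $t>0$ and $w':=w+t(v_1+v_2)\in U$. The segment $[w,w']$ is a compact subset of $U$, so $[w,w']+(t/N)v_1\subset U$ for large $N$. Alternate steps $(t/N)v_1$ and $(t/N)v_2$ then lead from $w$ to $w'$ within $U$, and hence within $C$. Thus $v_1+v_2\in K(U)$.

Let $v\in H_C(0)$, with $X$ and $\lambda$ as in the definition, and let $U\subset X$. Dividing a segment $[w,w+tv]\subset U$ into $N>t/\lambda$ equal steps shows that $v\in K(U)$. Conversely, if $v\in K(U)$, the definition of $H_C(0)$ is met by $X:=\frac12U$ and any $\lambda>0$ with $\lambda v\in\frac12U$. The lemma follows.

Consequently $A(U)$ is absolutely convex or empty. We call a family $\mathcal A$ of sets *absorbing* if
$$E=\bigcup\{kA\mid A\in\mathcal A,\ k=1,2,\dots\},$$
and a family $\mathcal U$ of open convex neighbourhoods of zero *sufficient* if $\{A(U)\mid U\in\mathcal U\}$ is absorbing. By Lemma 2.1, if $y\in\operatorname{cor}H_C(0)$, then every base of such neighbourhoods is sufficient.

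In the next three lemmas $E=\prod_{i\in I}E_i$, with each $E_i$ metrizable. In each factor fix a decreasing sequence of open absolutely convex sets which is a base at zero. A *box* is a neighbourhood obtained by restricting finitely many coordinates to members of these bases. Finite intersections of boxes are boxes. For $S\subset I$ let $E_S$ be the subspace of vectors which vanish off $S$, and $P_S$ the projection onto it. Each $z\in E^*$ depends only on the coordinates in the finite set $\operatorname{supp}z:=\{i\mid z|_{E_i}\ne0\}$.

LEMMA 2.2. *Let $\kappa$ be an infinite cardinal, and let $\mathcal A$ be an absorbing family of at most $\kappa$ nonempty absolutely convex sets. Then there are $A\in\mathcal A$ and $S\subset I$ with $|S|<\kappa$ and $E_{I\setminus S}\subset\operatorname{cl}A$.*

*Proof.* Put $S(A):=\bigcup\{\operatorname{supp}z\mid z\in A^0\}$. The bipolar theorem gives $E_{I\setminus S(A)}\subset\operatorname{cl}A$. Suppose that $|S(A)|\ge\kappa$ for every $A\in\mathcal A$.

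List all pairs consisting of a member of $\mathcal A$ and a positive integer as $(A_\xi,k_\xi)$, $\xi<\kappa$, with repetitions allowed. We choose functionals $z_\xi\in A_\xi^0$ and the coordinates of a vector $v$ by recursion. At stage $\xi$, the coordinates in
$$T_\xi:=\bigcup_{\eta<\xi}\operatorname{supp}z_\eta$$
have been chosen. Since supports are finite, $|T_\xi|<\kappa$. Hence some $z_\xi\in A_\xi^0$ has support not contained in $T_\xi$. Choose the coordinates of $v$ in $\operatorname{supp}z_\xi\setminus T_\xi$ so that
$$\langle v,z_\xi\rangle=k_\xi+1.$$
Later choices do not affect this equality. Set all coordinates which are never chosen equal to zero. Then $v\notin k_\xi A_\xi$ for every $\xi$, which is impossible because $\mathcal A$ is absorbing.

LEMMA 2.3. *If $y\in\operatorname{cor}H_C(0)$, there is a countable sufficient family of boxes.*

*Proof.* Take a sufficient family $\mathcal U$ of boxes of least cardinality $\kappa$, and suppose that $\kappa$ is uncountable. We may discard those $U$ for which $A(U)$ is empty. Lemma 2.2 yields $U_0\in\mathcal U$ and $S\subset I$ with $|S|<\kappa$ and
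$$(2.1)\qquad E_{I\setminus S}\subset\operatorname{cl}A(U_0).$$
After adding finitely many indices to $S$, we may assume that $U_0$ restricts only coordinates in $S$.

For $U\in\mathcal U$ write
$$V:=U\cap U_0=V'\cap V'',$$
where the box $V'$ restricts only coordinates in $S$, and the box $V''$ only coordinates outside $S$. Then $V\subset V'\subset U_0$. We claim that
$$(2.2)\qquad y+K(V)\subset K(V').$$

Let $v\in K(V)$, $w_0\in C\cap V'$, $\tau>0$ and $w_0+\tau(y+v)\in V'$. The segment $\Sigma:=[w_0,w_0+\tau(y+v)]$ is a compact subset of $V'$. Choose an integer $N$ so large that $t:=\tau/N$ satisfies
$$(2.3)\qquad \Sigma+\{\tfrac t2y,\ \tfrac t2y+tv\}\subset V',\qquad \{\tfrac t2y,\ \tfrac t2y+tv\}\subset V''.$$
It is enough to show that $w\in\Sigma\cap C$ and $w+t(y+v)\in\Sigma$ imply $w+t(y+v)\in C$, for this can then be applied $N$ times.

Put $h:=-P_{I\setminus S}w$. Adding $h$ does not affect membership in $V'$, and adding $w+h\in E_S$ does not affect membership in $V''$. So (2.3) shows that
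$$w+h+\tfrac t2y\in V,\qquad w+h+\tfrac t2y+tv\in V.$$
By (2.1), $(2/t)h\in\operatorname{cl}A(U_0)$. Since $V$ is open, there is $a\in A(U_0)$ such that
$$w_1:=w+\tfrac t2(y+a)\in V,\qquad w_2:=w_1+tv\in V.$$
Moreover
$$w_3:=w_2+\tfrac t2(y-a)=w+t(y+v)\in\Sigma\subset U_0.$$
Now $w_1\in C$ because $y+a\in K(U_0)$. Next, $w_2\in C$ because $v\in K(V)$. Finally, $w_3\in C$ because $y-a\in K(U_0)$. This proves (2.2).

If $b\in A(U)$, then $y\pm b\in K(V)$, so $2y\pm b\in K(V')$ by (2.2). Thus $A(U)\subset2A(V')$, and the boxes $V'$ form a sufficient family. There are at most $\max(|S|,\aleph_0)<\kappa$ boxes restricting only coordinates in $S$. This contradicts the choice of $\kappa$.

The next step amounts to the known fact that products of barrelled metrizable spaces are Baire-like ([1], [15]). We include the short argument.

LEMMA 2.4. *Let $E$ be barrelled and $y\in\operatorname{cor}H_C(0)$. Then $\operatorname{cl}A(U)$ is a neighbourhood of zero for some box $U$. If $E$ is Baire, one can also require $A(U)$ to be nonmeagre.*

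*Proof.* Taking finite intersections in Lemma 2.3, we obtain decreasing boxes $U_n$ such that the sets $A_n:=nA(U_n)$ are nonempty, increase, and cover $E$. If $E$ is Baire, one of them is nonmeagre, and its closure, being absolutely convex, is a neighbourhood of zero.

In general, Lemma 2.2 with $\kappa=\aleph_0$ gives a finite set $S$ and an index $m$ such that $E_{I\setminus S}\subset\operatorname{cl}A_n$ for $n\ge m$. For these $n$ each member of $A_n^0$ vanishes on $E_{I\setminus S}$. Let $(W_n)$ be a decreasing base at zero in $E_S$.

If no $\operatorname{cl}A_n$ is a neighbourhood of zero, then $W_n+E_{I\setminus S}\not\subset\operatorname{cl}A_n$. Hence for $n\ge m$ there are $z_n\in A_n^0$ and $w_n\in W_n$ with $|\langle w_n,z_n\rangle|>1$. Every vector lies in $A_n$ for large $n$, so $(z_n)$ is pointwise bounded, and therefore equicontinuous. Since $w_n\to0$, this is a contradiction.

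We can now treat arbitrary sets. The part of the proof concerning the Baire property follows the idea of Pettis's theorem [12].

THEOREM 2.1. *Let $E$ be a product of barrelled metrizable spaces, let $C$ be any subset of $E$, and let $x\in C$, $y\in E$. Then* (a) *and* (b) *are equivalent:*

(a) *$C$ is epi-Lipschitzian at $x$ with respect to $y$;*

(b) *$y\in\operatorname{cor}H_C(x)$, and $C$ has thin boundary at $x$.*

*If $E$ is also a Baire space, they are equivalent to*

(c) *$y\in\operatorname{cor}H_C(x)$, and $C\cap X$ has the Baire property for some open neighbourhood $X$ of $x$.*

*Proof.* We may take $x=0$. Suppose that (a) holds, with $X$ and $Y$ open. Then $Y\subset H_C(0)$, so $y\in\operatorname{cor}H_C(0)$. Each $x'\in C\cap X$ is the limit, as $t\downarrow0$, of the points $x'+ty\in\operatorname{int}C$. Hence $X\cap\operatorname{bd}C$ lies in the nowhere dense set $(\operatorname{cl}\operatorname{int}C)\setminus\operatorname{int}C$, and (b) follows. If (b) holds, then $X\cap\operatorname{bd}C$ is nowhere dense for a suitable open $X$. It contains $(C\cap X)\setminus\operatorname{int}C$, so (c) holds.

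Now assume either (b), or that $E$ is Baire and (c) holds. Let $X$ be the corresponding neighbourhood. Take $U$ from Lemma 2.4 and put $A:=A(U)$, nonmeagre in the second case. Choose open absolutely convex neighbourhoods $Z,W$ of zero and $\lambda\in(0,1]$ with
$$3Z\subset U\cap X,\qquad W\subset Z\cap\operatorname{cl}A,\qquad\lambda y\in Z.$$
We shall show that $x'':=x'+ty'\in C$ whenever $x'\in C\cap Z$, $y'\in y+\frac14W$ and $0<t<\lambda$.

Suppose that $x''\notin C$. Put
$$d:=2(y'-y)\in\tfrac12W,\qquad g(u):=x'+\tfrac t2(y+u),\qquad\Omega:=g(\tfrac12W).$$
The map $g$ is a homeomorphism of $E$. The points $x',x''$ and the nonempty open set $\Omega$ lie in $3Z\subset U\cap X$. For $u\in\frac12W$ we have
$$(2.4)\qquad u\in A\ \Rightarrow\ g(u)\in C,\qquad\qquad u-d\in A\ \Rightarrow\ g(u)\notin C.$$
The first implication holds because $y+u\in K(U)$. The second holds because $y-(u-d)\in K(U)$ and
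$$x''=g(u)+\tfrac t2\bigl(y-(u-d)\bigr).$$

If $O$ is a nonempty open subset of $\frac12W$, then $O$ and $O-d$ are open subsets of $W\subset\operatorname{cl}A$, so both meet $A$. By (2.4), both $C$ and its complement are dense in $\Omega$. Thus $\Omega\subset X\cap\operatorname{bd}C$, which contradicts (b).

In the second case, we first check that $A\cap O$ is nonmeagre for every nonempty open $O\subset W$. Pick $a\in A\cap O$. The sets $a+k(O-a)$, $k=1,2,\dots$, cover $E$, so one of them meets $A$ in a nonmeagre set. By convexity, the homothety with centre $a$ and ratio $1/k$ carries that set into $A\cap O$.

It now follows from (2.4) that both $C$ and its complement meet every nonempty open subset of $\Omega$ in a nonmeagre set. But $C\cap\Omega$ has the Baire property and is nonmeagre, so it is comeagre in some nonempty open subset of $\Omega$. This contradiction ends the proof.

THEOREM 2.2. *Let $E$ be a product of barrelled metrizable spaces, and let $f$ be finite and lower semicontinuous at the point $x$. Assume one of the following:*

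(i) *$f$ is thin at $x$;*

(ii) *$E$ is Baire, and $f$ has the Baire property on an open neighbourhood of $x$.*

*Then for each $y\in E$ these conditions are equivalent:*

(a) $y\in\operatorname{cor}\operatorname{dom}f^\circ(x;\cdot)$;

(b) *$f$ is directionally Lipschitzian at $x$ with respect to $y$;*

(c) *$f^\circ(x;y)<+\infty$, and $f^\circ(x;\cdot)$ is continuous at $y$.*

*Moreover* (b) *by itself implies* (i).

*Proof.* Proposition 1.1(c) shows that (b) implies (c), and (c) plainly implies (a). The space $E\times\mathbf R$ is again a product of barrelled metrizable spaces, so the last assertion follows from Proposition 1.1(b) and Theorem 2.1.

Assume (a), and put $H:=H_{\operatorname{epi}f}(x,f(x))$. By Lemma 2.1 this is a convex cone. It contains $(0,1)$, and by Proposition 1.1(a) its projection on $E$ is $\operatorname{dom}f^\circ(x;\cdot)$. Fix $\beta$ with $(y,\beta-1)\in H$. Given $(v,s)\in E\times\mathbf R$, choose $\epsilon>0$ and $\gamma\in\mathbf R$ with $(y+\epsilon v,\gamma)\in H$. Then
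$$\bigl(y+\tau\epsilon v,\ (1-\tau)(\beta-1)+\tau\gamma\bigr)\in H\qquad(0\le\tau\le1).$$
For small $\tau$ the second coordinate is less than $\beta+\tau\epsilon s$, so $(y,\beta)+\tau\epsilon(v,s)\in H$. Thus $(y,\beta)\in\operatorname{cor}H$.

Under (i), condition (b) of Theorem 2.1 holds for $\operatorname{epi}f$. Under (ii), $E\times\mathbf R$ is Baire, being the product of a Baire space and a second countable Baire space ([10]). If $X$ is the neighbourhood in (ii), then
$$\operatorname{epi}f\cap(X\times\mathbf R)=\bigcap_{q\in\mathbf Q}\Bigl[\bigl(\{w\in X\mid f(w)\le q\}\times\mathbf R\bigr)\cup\bigl(X\times[q,\infty)\bigr)\Bigr]$$
has the Baire property, so condition (c) of Theorem 2.1 holds. In either case $\operatorname{epi}f$ is epi-Lipschitzian at $(x,f(x))$ with respect to $(y,\beta)$, and Proposition 1.1(b) gives (b).

*Remark.* Theorem 2.1 of [3] is the case of one Baire factor and a strictly lower semicontinuous function. Theorem 2.2 applies, under either hypothesis, to every product of Fréchet spaces, in particular to $\mathbf R^I$ for any $I$. Under (i) it also applies to all powers of the space of finitely valued sequences with the supremum norm, which is barrelled but not Baire ([11]).

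COROLLARY 2.1. *Let $E$ be a product of barrelled metrizable spaces, and let $f$ be finite and lower semicontinuous at $x$. Then $f$ is Lipschitzian around $x$ if and only if it is thin at $x$ and $f^\circ(x;y)<+\infty$ for all $y$. If $E$ is Baire, thinness may be replaced by the Baire property on an open neighbourhood of $x$.*

*Proof.* A function which is Lipschitzian around $x$ has all the stated properties. For the converse, use Theorem 2.2 with $y=0$ and Proposition 1.1(d).

COROLLARY 2.2. *Let $E$ and $g$ satisfy the hypotheses of Theorem 2.2 at $x$, and let $f$ be finite and lower semicontinuous at $x$. If $\operatorname{dom}f^\uparrow(x;\cdot)$ meets $\operatorname{cor}\operatorname{dom}g^\circ(x;\cdot)$, then the sum rules* (1.1) *hold.*

*Proof.* Combine Theorem 2.2 with Proposition 1.1(e).

Let us say that $E$ has the *core property* if conditions (a), (b), (c) of Theorem 2.2 are equivalent whenever $f$ is finite and strictly lower semicontinuous at $x$. These are the spaces in which the conclusion of the theorem of Borwein and Strojwas holds.

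THEOREM 2.3. *Every locally convex space with the core property is Baire-like. A product of metrizable locally convex spaces has the core property if and only if it is barrelled.*

*Proof.* The first assertion is proved in Example 1(A) below. Baire-like spaces are barrelled, which gives necessity in the second. Sufficiency follows from Theorem 2.2 and Proposition 1.2.

For strictly lower semicontinuous functions there is a second way to relax metrizability. Recall that a space is *Fréchet–Urysohn* if every point in the closure of a set is the limit of a sequence from that set.

THEOREM 2.4. *If $E$ is a Baire locally convex space and $E\times E$ is Fréchet–Urysohn, then $E$ has the core property.*

*Proof.* The product of a Fréchet–Urysohn topological group and a first countable space is Fréchet–Urysohn ([6], Theorem 1.6(c)). Thus $G:=E\times\mathbf R$ is Baire and $G\times G\times\mathbf R$ is Fréchet–Urysohn. By the passage to epigraphs in the proof of Theorem 2.2, it is enough to consider a set $C\subset G$, relatively closed near $0\in C$, and a vector $y\in\operatorname{cor}H_C(0)$. The question is local, so we may assume that $C$ is closed.

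Suppose that $C$ is not epi-Lipschitzian at $0$ with respect to $y$. Then $(0,y,0)$ lies in the closure of $\{(x',y',t)\mid x'\in C,\ t>0,\ x'+ty'\notin C\}$. Choose a sequence $(x_n,y_n,t_n)$ in this set converging to $(0,y,0)$. The closed sets
$$D_m:=\{v\mid x_n+st_nv\in C\text{ for all }n\ge m,\ 0\le s\le1\}$$
cover $H_C(0)$. Hence the sets $k(D_m-y)$ cover $G$, and some $D_m$ has an interior point $v_0$.

Choose $\epsilon\in(0,1]$ with $y-\epsilon v_0\in H_C(0)$. For large $n$ we have $v_0+(y_n-y)/\epsilon\in D_m$, and so
$$x_n':=x_n+t_n(\epsilon v_0+y_n-y)\in C.$$
Since $x_n'\to0$, we get $x_n+t_ny_n=x_n'+t_n(y-\epsilon v_0)\in C$ for large $n$, a contradiction.

*Remark.* Theorem 2.4 covers the countably supported vectors in any product of Fréchet spaces. This subspace and its square are Fréchet–Urysohn ([9]). It is Baire because every sequentially complete Fréchet–Urysohn locally convex space is Baire (Kąkol and Sánchez Ruiz; see [8], Theorem 1.6).

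**3. Examples.** The first example accounts for the necessity of barrelledness and of some regularity of $f$. It extends the failure in non-barrelled spaces exhibited in [3], Example 5.

*Example 1.* Let $E$ be covered by an increasing sequence of absolutely convex sets $A_n$, none of which is a neighbourhood of zero. Choose $e\in E$ and $\varphi\in E^*$ with $\varphi(e)=1$. After omitting finitely many sets we have $e\in A_1$. Let $p_n:E\to[0,+\infty]$ be the gauge of $A_n$, and put
$$J_n:=\bigl(\tfrac1{n+1},\tfrac1n\bigr),\qquad\theta_n(s):=\operatorname{dist}(s,\mathbf R\setminus J_n),\qquad r_n:=\min(1,p_n),$$
$$f(w):=\sum_{n=1}^\infty\theta_n(\varphi(w))\,r_n(w).$$
Then:

(a) $f$ is bounded and continuous at $0$, and it is lower semicontinuous on $E$ if the sets $A_n$ are closed;

(b) $f^\circ(0;\cdot)$ is finite and continuous;

(c) $f$ is not directionally Lipschitzian at $0$.

(A) If $E$ is not Baire-like, the sets $A_n$ can be taken closed. Hence $E$ does not have the core property.

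(B) In any infinite dimensional $E$, a Hamel basis provides such a sequence consisting of proper subspaces. Hence the alternative "(i) or (ii)" cannot be removed from Theorem 2.2 in any infinite dimensional space.

*Compare.* Theorems 2.2 and 2.3, Corollary 2.1.

*Proof.* At each point at most one term of the sum is nonzero, so $0\le f\le\min(1,|\varphi|)$. If the $A_n$ are closed, every term is nonnegative and lower semicontinuous. This gives (a).

Let $y\in A_m$. For $n\ge m$ and $t>0$ we have $|r_n(w+ty)-r_n(w)|\le tp_n(y)\le t$. If $|\varphi(w)|$ and $|\varphi(w+ty)|$ are less than $1/m$, then only indices $n\ge m$ contribute to $f(w)$ and $f(w+ty)$, and at most two of them do. Therefore
$$|f(w+ty)-f(w)|\le2t|\varphi(y)|+t|\varphi(w)|.$$
Thus $|f^\circ(0;y)|\le2|\varphi(y)|$ for all $y$, and (b) follows by sublinearity.

If (c) failed, $f$ would be Lipschitzian around $0$ by Proposition 1.1(c),(d). For large $n$ and $s\in J_n$ it would then be continuous at $se$. Near this point $r_n=f/(\theta_n\circ\varphi)$, and $r_n(se)\le s<1$. Hence $p_n<1$ near $se$, so the absolutely convex set $A_n$ has an interior point. It is then a neighbourhood of zero, contrary to assumption.

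*Example 2.* There are a space $E$ and a function $f:E\to[-1,0]$ such that:

(a) $E$ is a Baire space, and a dense subspace of $\ell^2\times\mathbf R^{\mathfrak c}$, where $\mathfrak c:=2^{\aleph_0}$;

(b) $f$ is lower semicontinuous on $E$, and $f(0)=0$;

(c) $f^\circ(0;\cdot)\equiv0$;

(d) $f^\uparrow(0;\cdot)\equiv-\infty$, and $f$ is not directionally Lipschitzian at $0$.

*Compare.* Theorems 2.2, 2.3 and 2.4; [3], Theorem 2.1.

*Proof.* We obtain a Baire subspace by the familiar device of making it meet every dense $G_\delta$ set. The same recursion builds the level sets of $f$.

*Preparation.* Regard $\mathfrak c$ as an initial ordinal. Put $P:=\ell^2\times\mathbf R^{\mathfrak c}$, with projection $\pi:P\to\ell^2$ and real coordinates $\varphi_\alpha$, $\alpha<\mathfrak c$. As a product of separable complete metric spaces, $P$ is Baire, and every disjoint family of nonempty open subsets of $P$ is countable. Also $P$ has a base of cardinality $\mathfrak c$.

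Every dense open set contains a dense countable union of basic sets, as one sees by taking a maximal disjoint family. Since $\mathfrak c^{\aleph_0}=\mathfrak c$, there is a family $\mathcal G$ of at most $\mathfrak c$ dense $G_\delta$ sets such that every comeagre set contains one of them. For $G\in\mathcal G$ and $p\in P$ the set $G\cap(G+p)$ is nonempty. Thus $G-G=P$, and $\pi(G)$ spans $\ell^2$. The algebraic dimension of $\ell^2$ is $\mathfrak c$, so we have:

(3.1) The span of fewer than $\mathfrak c$ vectors of $\ell^2$ contains no nonempty open set and no set $\pi(G)$ with $G\in\mathcal G$.

Let $(q_\alpha)_{\alpha<\mathfrak c}$ list the points of $\ell^2$, each infinitely often. Fix a countable base of nonempty open sets for the open unit ball of $\ell^2$. Let $\mathcal D$ consist of all triples $(F,B,r)$, where $F$ is a nonempty finite subset of $\mathfrak c$, $B$ belongs to this base, and $r\in\mathbf R^F$. List $\mathcal D\cup\mathcal G$ as $(\tau_\xi)_{\xi<\mathfrak c}$, with each member occurring $\mathfrak c$ times. Call $\xi$ *active* if $\tau_\xi=(F_\xi,B_\xi,r_\xi)\in\mathcal D$ and $\max F_\xi<\xi$. Every triple occurs at an active index.

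*Construction of $E$.* We choose $e_\xi\in P$ recursively, always with $\pi e_\xi$ outside the span of the earlier $\pi e_\eta$. If $\tau_\xi=G\in\mathcal G$, we take $e_\xi\in G$, as (3.1) permits. If $\tau_\xi\in\mathcal D$ and $\xi$ is not active, there is no further requirement.

Let $\xi$ be active. By (3.1), choose $u\in B_\xi$ outside the span of the earlier $\pi e_\eta$. Put
$$L_\xi:=\operatorname{span}\{e_\alpha\mid\alpha\in F_\xi\},\qquad Q_\xi:=\{l\in L_\xi\mid\|u+\pi l\|\le1\},\qquad M_\xi:=u+\pi(Q_\xi).$$
Since $\pi$ is injective on the finite dimensional space $L_\xi$, the sets $Q_\xi$ and $M_\xi$ are compact. Also $0\in Q_\xi$. Set $\pi e_\xi:=u$, and $\varphi_\alpha(e_\xi):=r_\xi(\alpha)$ for $\alpha\in F_\xi$. For each $\alpha\notin F_\xi$, take $\varphi_\alpha(e_\xi)$ so large that every $w\in N_\xi:=e_\xi+Q_\xi$ satisfies
$$(3.2)\qquad\varphi_\alpha(w)\ge1,$$
$$(3.3)\qquad\varphi_\alpha(w)\ge1/\operatorname{dist}(q_\alpha,M_\xi)\quad\text{if }q_\alpha\notin M_\xi.$$
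This is possible because $\varphi_\alpha$ is bounded on $Q_\xi$. Observe that
$$(3.4)\qquad e_\xi\in N_\xi=\{w\in e_\xi+L_\xi\mid\|\pi w\|\le1\},\qquad\pi(N_\xi)=M_\xi.$$

Let $E$ be the span of all the $e_\xi$, with the topology induced by $P$. Then $\pi$ is injective on $E$. Since $E$ meets every member of $\mathcal G$, it is nonmeagre in $P$. Its closure is therefore a subspace with interior, so $E$ is dense. It is also nonmeagre in itself, and hence, being a topological vector space, it is Baire. This proves (a).

*Construction of $f$.* For $n\ge1$ put
$$R_n:=\bigcup\{N_\xi\mid\xi\text{ active},\ |F_\xi|\le n\}.$$
These sets increase, and $0\notin R_n$ by (3.2). We show that $R_n$ is closed in $E$.

Let $p\in E\setminus R_n$ and $q:=\pi p$. Choose distinct $\alpha_0,\dots,\alpha_n$ with $q_{\alpha_j}=q$, and a number $\mu>0$ greater than every $\varphi_{\alpha_j}(p)$. Consider the neighbourhood of $p$ given by
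$$\|\pi w-q\|<1/\mu,\qquad\varphi_{\alpha_j}(w)<\mu\quad(0\le j\le n).$$
Suppose that it contains a point $w\in N_\xi$ with $|F_\xi|\le n$. Some $\alpha_j$ lies outside $F_\xi$. Moreover $q\notin M_\xi$, because $p\notin N_\xi$ and $\pi$ is injective on $E$. Then (3.3) gives $\varphi_{\alpha_j}(w)\ge1/\|\pi w-q\|>\mu$, a contradiction.

Define $f(w):=-1/n$ if $n$ is the least index with $w\in R_n$, and $f(w):=0$ if there is no such index. Each sublevel set of $f$ is empty, one of the $R_n$, or $E$. This proves (b).

*The Clarke derivative.* Let $y\in E$, and choose a finite set $F$ with $y\in\operatorname{span}\{e_\alpha\mid\alpha\in F\}$. Put
$$U:=\{w\in E\mid\|\pi w\|<1,\ |\varphi_\alpha(w)|<1\text{ for }\alpha\in F\}.$$
Let $w,w'\in U$ differ by a multiple of $y$. If $w\in N_\xi$, then (3.2) forces $F\subset F_\xi$. Hence $y\in L_\xi$, and $w'\in N_\xi$ by (3.4). By symmetry, $w$ and $w'$ belong to the same sets $N_\xi$, so $f(w)=f(w')$. This proves (c).

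*The upper subderivative.* Let $Y$ be a neighbourhood of $y\in E$. For some $\epsilon>0$ and some nonempty finite $F$, it contains every $y'\in E$ with
$$\|\pi(y'-y)\|<\epsilon,\qquad\varphi_\alpha(y')=\varphi_\alpha(y)\quad(\alpha\in F).$$
Put $n:=|F|$. The set $X:=\{w\in E\mid\|\pi w\|<\frac12\}\setminus R_{2n}$ is a neighbourhood of zero. Take any $\lambda>0$ with $\lambda\|\pi y\|<\frac12$.

Let $x'\in X$, $0<t<\lambda$ and $w:=x'+ty$. Then $\|\pi w\|<1$, so some basic set $B$ lies in the open ball of radius $t\epsilon$ about $\pi w$. Choose an active $\xi$ with $\tau_\xi=(F,B,(\varphi_\alpha(w))_{\alpha\in F})$. Then $y':=(e_\xi-x')/t$ belongs to $Y$. Since $e_\xi\in R_n$ and $x'\notin R_{2n}$,
$$\frac{f(x'+ty')-f(x')}{t}\le\frac1t\Bigl(-\frac1n+\frac1{2n}\Bigr)\le-\frac1{2n\lambda}.$$
Letting $\lambda\downarrow0$, we obtain $f^\uparrow(0;y)=-\infty$. In view of (c) and Proposition 1.1(c), $f$ cannot be directionally Lipschitzian at $0$. This proves (d).

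*Remark.* Borwein and Strojwas ask in [3] for a function whose Clarke derivative is continuous while its upper subderivative is identically $-\infty$. They also ask whether such a function can be subdifferentially regular, that is, whether $f^\uparrow(x;\cdot)$ can agree with the lower Hadamard derivative $f_+(x;\cdot)$. Example 2 supplies such a function, and it is regular because $f_+\le f^\uparrow$ ([3], (1.5)).

The sum rule of Corollary 2.2 fails in this Baire space as well. If $\Psi$ is the indicator function of $\{0\}$, then $0\in\operatorname{dom}\Psi^\uparrow(0;\cdot)\cap\operatorname{cor}\operatorname{dom}f^\circ(0;\cdot)$. Yet $\partial^\uparrow(\Psi+f)(0)=E^*$, while $\partial^\uparrow f(0)=\emptyset$.

**4. Conclusions.** For products of metrizable locally convex spaces, the range of the core test is now determined. The space must be barrelled. A function which is finite and lower semicontinuous at $x$, and whose Clarke derivative has a domain with nonempty core, is then directionally Lipschitzian at $x$ exactly when it is thin there.

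For general locally convex spaces we do not have a characterization of the core property. Being Baire-like is necessary, and even being Baire is not sufficient. The table summarizes the results.

| Space | Core property | Reference |
|---|---|---|
| Baire and metrizable | holds | [3] |
| any product of metrizable spaces | holds if and only if barrelled | Theorem 2.3 |
| Baire, with Fréchet–Urysohn square | holds | Theorem 2.4 |
| not Baire-like | fails | Example 1 |
| Baire | may fail | Example 2 |
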